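# The Expressive Power of EM-style Emphasis for Normal Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ristad and Yianilos showed that reweighting a sample in $\mathbb{R}^d$ can reproduce the *a posteriori* class functions of any $k$-component normal mixture. Their theorem needs $N=d(d+3)/2$ points in general position, and it adds $k$ covariance scale factors to the formulas of expectation maximization (EM).

We prove a reparameterization theorem that holds for every sample not contained in a hyperplane and uses a single scale factor. We identify the largest set on which it matches all class functions, and give necessary and sufficient conditions for matching them everywhere. For two classes and $d\ge2$, the original scheme can succeed with only $d(d+1)/2+1$ points. For two classes the unmodified EM formulas also succeed, on every sufficiently dense sample and on a sample of the optimal size $\Theta(d^2)$. For three or more classes they never do. We also refute a conjecture of Ristad and Yianilos in every dimension $d\ge2$.

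**Keywords:** *Expectation Maximization (EM), Normal Mixtures, Emphasis Reparameterization, Supervised Learning, Christoffel Function.*

## 1 Introduction

A normal mixture with $k$ components defines a probabilistic classifier, whose *class functions* $p(\omega_i|x)$ give the probability of component $i$ at the point $x$. The EM algorithm [2] builds each component from a weighted mean and a weighted covariance of the data. An algorithm that trains the classifier in the same way, by varying the *emphasis* placed on the data, can find only those classifiers that emphasis can express.

The main theorem of Ristad and Yianilos [8, Theorem 2] addresses this point. Put $N=d(d+3)/2$, and suppose that the $N$ nonconstant monomials of degree at most two are linearly independent on the sample. They prove that all class functions can then be expressed, once the normalization is removed from EM's covariance formula. This change gives each component a scale factor of its own. We ask:

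> How much of the hypothesis on the sample, and how much of the change to EM, is needed?

The hypothesis excludes every sample with fewer than $N$ points, and all binary data when $d\ge2$. Theorem 1 removes it. With one scale factor shared by all components, any class functions can be matched on the intersection of the quadrics through the sample, and no larger set has this property. This set contains the sample, which is all that a training criterion sees. The theorem also determines exactly when matching is possible on all of $\mathbb{R}^d$. Theorem 2 shows that for two classes this can happen with fewer than $N$ points.

Theorems 3 and 4 concern the unmodified EM formulas. It is argued in [8], without regard to the number of classes, that no sample allows these formulas to express all class functions. We show that this is false for two classes and true for three or more. The least number of scale factors needed is therefore zero for $k=2$ and one for $k\ge3$. Theorem 4 also determines when the unmodified formulas suffice at the sample points alone, and refutes the conjecture of [8, Section 4] that they do so when the sample has size $N$.

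We know of no later strengthening of the theorem of [8]. Heigold et al. [4] establish the equivalence of normal and log-linear posterior models, but do not require the parameters to come from a weighted sample. The TM algorithm [3] and risk-based calibration [7] train classifiers by adjusting sufficient statistics, but do not keep the implied weights nonnegative. From [8] we borrow the idea of perturbing a common component and then shrinking it. Other tools are credited where they are used.

We close the introduction by fixing the forms of emphasis. A *sample* is a set $S=\{s_1,\dots,s_n\}\subset\mathbb{R}^d$ not contained in a hyperplane; without this, every weighted covariance is singular. A nonnegative vector $\gamma\in\mathbb{R}^n$ of *mass* $|\gamma|=\sum_j\gamma_j$ generates

$$\mu=\frac1{|\gamma|}\sum_j\gamma_js_j,\qquad \Sigma=\sum_j\gamma_j(s_j-\mu)(s_j-\mu)^\top. \tag{1}$$

We admit only those $\gamma$ for which $\Sigma$ is nonsingular. A table with rows $\gamma^1,\dots,\gamma^k$, together with freely chosen mixing coefficients, generates a normal mixture. We call the emphasis

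- *free* if the masses of the rows are unconstrained, as in [8];
- *tied* if the masses are equal;
- *strict* if every mass is $1$, which gives EM's own formulas.

## 2 The Quadratic Geometry of a Sample

This section turns the matching of class functions into a question about quadratic polynomials. Mixing coefficients are taken to be positive, since a component with coefficient zero may be discarded.

**Definition 1** *Fix a sample. A form of emphasis is $k$-universal on $X\subseteq\mathbb{R}^d$ if, for every $k$-component normal mixture, it generates a mixture with the same class functions at each point of $X$. It is universal on $X$ if this holds for every $k$.*

Let $\mathcal P$ be the space of polynomials of degree at most two, which has dimension $N+1$. Let $W(X)$ be the subspace vanishing on $X$, and put $r(X)=N+1-\dim W(X)$. Write $f\equiv_X g$ when $f-g$ is constant on $X$, omitting the subscript when $X=\mathbb{R}^d$. For nonempty $X$, the classes of this relation form a vector space $E(X)$ of dimension $r(X)-1$.

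**Definition 2** *The quadratic hull $\overline X$ is the set of common zeros of $W(X)$.*

Thus $X\subseteq\overline X$, and $f\equiv_Xg$ implies $f\equiv_{\overline X}g$.

Let $\psi$ be a column vector listing a basis of the affine functions on $\mathbb{R}^d$. Define the *moment matrix* $M$ and the polynomial $K_\gamma$ by

$$M=\sum_j\gamma_j\psi(s_j)\psi(s_j)^\top,\qquad K_\gamma(x)=\psi(x)^\top M^{-1}\psi(x).$$

This polynomial is the reciprocal of the degree one Christoffel function [6], and it does not depend on the basis. Unless stated otherwise we use $\psi(x)=\hat x=(1,x)$. The basis $(1,x-\mu)$ shows that

$$K_\gamma(x)=\frac1{|\gamma|}+(x-\mu)^\top\Sigma^{-1}(x-\mu),\qquad K_{t\gamma}=\frac1tK_\gamma\quad(t>0). \tag{2}$$

Our first proposition restates the degeneracy described in [8] and [4].

**Proposition 1** *A form of emphasis is $k$-universal on $X$ if and only if, for all $Q_1,\dots,Q_k\in\mathcal P$, there are a table of that form and a polynomial $T\in\mathcal P$ with*

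$$K_{\gamma^i}\equiv_X Q_i+T\qquad(1\le i\le k).$$

**proof:** The class functions of a normal mixture have the form $e^{-Q_i/2}/\sum_le^{-Q_l/2}$ with $Q_i\in\mathcal P$. Every tuple $(Q_i)$ arises, because adding a large multiple of $\|x\|^2$ to all the $Q_i$ makes each $e^{-Q_i/2}$ proportional to a normal density. Two tuples give the same class functions at $x$ exactly when their difference at $x$ is independent of $i$. By Eq. 2, a table gives the tuples $(K_{\gamma^i}+c_i)$, and the mixing coefficients set the differences of the constants $c_i$ arbitrarily. □

In particular, $k$-universality implies $(k-1)$-universality. Also, 2-universality means that $K_\gamma-K_{\gamma'}\equiv_XQ$ is solvable for each $Q\in\mathcal P$.

The next proposition is the standard computation of the Hessian of $\log\det$, whose concavity underlies the duality results in [5, 10].

**Proposition 2** *Let $v_1,\dots,v_n$ be vectors, let $M=\sum_l\gamma_lv_lv_l^\top$ be positive definite, and put $H_{jl}=(v_j^\top M^{-1}v_l)^2$. Then*

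$$\frac{\partial}{\partial\gamma_l}\,v_j^\top M^{-1}v_j=-H_{jl}.$$

*The matrix $H$ is positive semidefinite, and its column space is $\{(v_j^\top Av_j)_{j\le n}:A=A^\top\}$.*

**proof:** The derivative follows from $d(M^{-1})=-M^{-1}(dM)M^{-1}$. In the Frobenius norm,

$$\delta^\top H\delta=\Big\|M^{-1/2}\Big(\sum_j\delta_jv_jv_j^\top\Big)M^{-1/2}\Big\|_F^2 .$$

So $H$ is positive semidefinite and has the same kernel as the map $\delta\mapsto\sum_j\delta_jv_jv_j^\top$. Its column space is therefore the range of the adjoint map $A\mapsto(v_j^\top Av_j)_j$. □

## 3 Emphasis Reparameterization for Every Sample

We can now say where tied and free emphasis are universal.

**Theorem 1** *Let $S$ be any sample.*

1. *Tied emphasis is universal on $\overline S$. If it is 2-universal on a set $X\supseteq S$, then $X\subseteq\overline S$.*
2. *Free emphasis is universal on $\overline{S\cup\{z\}}$ for every $z$ interior to the convex hull of $S$. If it is $k$-universal on a set $X$, then $k\,r(S)\ge(k-1)(r(X)-1)$.*
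3. *On $\mathbb{R}^d$, tied emphasis is universal if and only if $W(S)=0$, and free emphasis is universal if and only if $\dim W(S)\le1$.*

**proof:** *Part 1.* Let $\gamma$ be the uniform vector of mass $1$, and apply proposition 2 to $v_j=\hat s_j$. The column space of $H$ consists of all restrictions to $S$ of members of $\mathcal P$. In particular the all-ones vector is $H\xi$ for some $\xi$, and $\sum_j\xi_j=\xi^\top H\xi>0$. Any direction $\delta$ can therefore be given coordinate sum zero by subtracting a multiple of $\xi$, and this changes $H\delta$ only by a constant.

It follows that the map $w\mapsto K_w$, from positive vectors of mass $1$ to $E(S)$, has surjective derivative at $\gamma$. Its image contains a neighborhood of $K_\gamma$. Given $Q_1,\dots,Q_k$ and sufficiently small $t>0$, we thus find positive vectors $w^i$ of mass $1$ with

$$K_{w^i}\equiv_SK_\gamma+tQ_i. \tag{3}$$

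The rows $tw^i$ all have mass $t$, and $K_{tw^i}\equiv_SQ_i+K_\gamma/t$. This relation extends to $\overline S$, so proposition 1 gives universality there.

For the converse, let $Z\in W(S)$. By 2-universality there are $\gamma,\gamma'$ of equal mass and a constant $c$ with $K_\gamma-K_{\gamma'}=Z+c$ on $X$. Let $M,M'$ be their moment matrices. Since $S\subseteq X$,

$$0=\sum_j(\gamma'_j-\gamma_j)(K_\gamma-K_{\gamma'})(s_j)=\operatorname{tr}\big[(M'-M)(M^{-1}-M'^{-1})\big]=\sum_\lambda(\lambda+\lambda^{-1}-2),$$

where $\lambda$ runs over the eigenvalues of the positive definite matrix $M^{-1/2}M'M^{-1/2}$. Each $\lambda$ must be $1$, so $M=M'$. Hence $c=0$ and $Z$ vanishes on $X$. As $Z$ was arbitrary, $X\subseteq\overline S$.

*Part 2.* Choose a positive $\gamma$ of mass $1$ and mean $z$. Apply proposition 2 to $\hat s_1,\dots,\hat s_n,\hat z$, giving $\hat z$ weight zero. The first column of $M$ is $\hat z$, so $\hat x^\top M^{-1}\hat z=1$ for all $x$. The last column of $H$ is therefore constant, and its first $n$ columns span $E(S\cup\{z\})$.

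So $w\mapsto K_w$, now with unconstrained mass, has derivative onto $E(S\cup\{z\})$ at $\gamma$. We solve Eq. 3 on $S\cup\{z\}$ and rescale as before.

For the inequality, note that all moment matrices lie in the span $L$ of the $\hat s_j\hat s_j^\top$, which has dimension $r(S)$. If free emphasis is $k$-universal on $X$, then

$$(M_1,\dots,M_k)\mapsto\big(\hat x^\top(M_i^{-1}-M_1^{-1})\hat x\big)_{2\le i\le k}$$

maps the open set of positive definite tuples in $L^k$ onto $E(X)^{k-1}$. A smooth map cannot be onto a space of larger dimension.

*Part 3.* The claim for tied emphasis follows from part 1. If $W(S)$ is spanned by one polynomial $Z\neq0$, choose $z$ in part 2 with $Z(z)\ne0$. Then $\overline{S\cup\{z\}}=\mathbb{R}^d$. Conversely, the inequality of part 2 with $X=\mathbb{R}^d$ and $k=N+1$ gives $r(S)\ge N^2/(N+1)>N-1$, so $\dim W(S)\le1$. □

The hypothesis of [8, Theorem 2] says that $W(S\cup\{0\})=0$. It implies $\dim W(S)\le1$, so that theorem is contained in part 3. Eq. 3 shows in addition that the strict rows $w^i$ already reproduce the target's choice of most probable class throughout $\overline S$. The shared scale factor is needed only to restore the probabilities.

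By part 3, $N$ points are necessary if a sample is to serve on $\mathbb{R}^d$ for every $k$. For two classes fewer will do.

**Theorem 2** *Suppose that $s_n$ is interior to the convex hull of $S$, and that the matrices $(s_j-s_n)(s_j-s_n)^\top$ span the symmetric $d\times d$ matrices. Then free emphasis is 2-universal on $\mathbb{R}^d$. For $d\ge2$ these hypotheses hold on a nonempty open set of samples of size $d(d+1)/2+1=N-d+1$.*

**proof:** Translate so that $s_n=0$. Describe a row by its first $n-1$ entries $u$ and its mass $m>|u|$. Put

$$B(u)=\sum_{j<n}u_js_j,\qquad C(u)=\sum_{j<n}u_js_js_j^\top .$$

Both linear maps are onto, and Eq. 1 becomes

$$\mu=B(u)/m,\qquad\Sigma=C(u)-B(u)B(u)^\top/m. \tag{4}$$

Since $0$ is interior, some positive $u^0$ has $B(u^0)=0$. Let $P=C(u^0)^{-1}$. At $u^0$ we have $K\equiv x^\top Px$ whatever the mass. With $m$ fixed, the derivative of $K$ at $u^0$ in the direction $\delta$ is, modulo constants,

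$$-x^\top PC(\delta)Px-\frac2m\,x^\top PB(\delta).$$

Fix distinct masses $m,m'>|u^0|$, and consider the map $(u,u')\mapsto K_{(u,m)}-K_{(u',m')}$ into $E(\mathbb{R}^d)$. It vanishes at $(u^0,u^0)$, where its derivative is

$$(\delta,\delta')\mapsto-x^\top PC(\delta-\delta')Px-2x^\top PB(\delta/m-\delta'/m').$$

Because $m\ne m'$, the vectors $\delta-\delta'$ and $\delta/m-\delta'/m'$ can be prescribed independently. The derivative is thus onto, and $tQ$ is in the image for any $Q$ and all small $t>0$. Multiplying both rows by $t$ yields $Q$.

The hypotheses are open conditions. For $d\ge2$ they hold for the points $e_i$, $-(e_i+e_j)$ with $i<j$, and $s_n=0$, where the $e_i$ are the coordinate vectors. □

## 4 The Power of Strict Emphasis for Two Classes

The preceding constructions all end by shrinking the rows, which strict emphasis forbids. We shall instead place nearly all the weight of both classes on two sample points. These account for the target along the line joining them. A small weight spread over the whole sample accounts for the remaining directions.

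Let $Q\in\mathcal P$. Call a pair $(a,b)$ of sample points *ascending* for $Q$ if

$$\alpha=\tfrac12\nabla Q(a)\cdot(b-a)>0,\qquad\beta=\tfrac12\nabla Q(b)\cdot(b-a)>0.$$

For such a pair define the affine functions

$$\phi_a(x)=\frac{\nabla Q(a)\cdot(b-x)}{2\alpha},\qquad\phi_b(x)=\frac{\nabla Q(b)\cdot(x-a)}{2\beta}.$$

They satisfy $\phi_a(a)=\phi_b(b)=1$ and $\phi_a(b)=\phi_b(a)=0$. Let $y=(y_l)$ be a basis of the $(d-1)$-dimensional space of affine functions vanishing at $a$ and $b$. Then $(\phi_a,\phi_b,y)$ is a basis of all affine functions. Let $\mathcal F$ be the span of the products $\phi_a\phi_b$, $\phi_ay_l$ and $\phi_by_l$.

**Condition 1** *Every nonconstant $Q\in\mathcal P$ has an ascending pair for which the only member of $\mathcal F$ that is nonnegative on $S$ is the zero polynomial.*

**Proposition 3** *Under condition 1, strict emphasis is 2-universal on $\mathbb{R}^d$.*

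**proof:** We must solve $K_w-K_{w'}\equiv Q$ with $|w|=|w'|=1$. If $Q$ is constant take $w=w'$. Otherwise take the pair given by condition 1. The polynomial $Q+\alpha\phi_a^2-\beta\phi_b^2$ has zero gradient at $a$ and at $b$. It is therefore a constant plus $(x-a)^\top A(x-a)$, with $A$ symmetric and $A(b-a)=0$. Hence, for some symmetric $D$,

$$Q\equiv-\alpha\phi_a^2+\beta\phi_b^2+y^\top Dy. \tag{5}$$

Stiemke's theorem [9] states that a subspace of $\mathbb{R}^n$ containing no nonzero nonnegative vector is orthogonal to some strictly positive vector. Applied to the restrictions of $\mathcal F$ to $S$, it gives a positive $u$ with $\sum_ju_jF(s_j)=0$ for all $F\in\mathcal F$. In the basis $(\phi_a,\phi_b,y)$, the moment matrix of $u$ is then a positive definite block diagonal matrix $\operatorname{diag}(p_0,q_0,G)$.

A polynomial with an ascending pair is nonconstant on $S$, so condition 1 implies $W(S)=0$. The linear map from weights to moment matrices is therefore onto, and every symmetric matrix near $\operatorname{diag}(p_0,q_0,G)$ is the moment matrix of a positive vector. For small $t>0$ this applies to $\operatorname{diag}(p_0,q_0,G_t)$, where $G_t=(G^{-1}-tD)^{-1}$.

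Multiply these two weight vectors by $t$, and then add weight at $a$ and $b$. Weight at $a$ changes only the first diagonal entry, and weight at $b$ only the second. So whenever

$$p,p'\ge tp_0,\qquad q,q'\ge tq_0, \tag{6}$$

there are positive vectors $w,w'$ with moment matrices $\operatorname{diag}(p,q,tG)$ and $\operatorname{diag}(p',q',tG_t)$. They satisfy

$$K_w-K_{w'}=\Big(\frac1p-\frac1{p'}\Big)\phi_a^2+\Big(\frac1q-\frac1{q'}\Big)\phi_b^2+y^\top Dy.$$

Write $1=\phi_a+\phi_b+\kappa^\top y$. Squaring this identity and summing against the weights gives

$$|w|=p+q+t\kappa^\top G\kappa,\qquad|w'|=p'+q'+t\kappa^\top G_t\kappa.$$

For $0<p<1$ we accordingly set

$$p'=\frac p{1+\alpha p},\qquad q=1-p-t\kappa^\top G\kappa,\qquad q'=1-p'-t\kappa^\top G_t\kappa.$$

Both masses are now $1$, and $1/p-1/p'=-\alpha$. By Eq. 5 it remains to make $h(p,t)=1/q-1/q'$ equal to $\beta$ while respecting Eq. 6.

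At $t=0$ we have $h\to0$ as $p\to0$, and $h\to\infty$ as $p\to1$. Choose $0<p_1<p_2<1$ with $h(p_1,0)<\beta<h(p_2,0)$. For small $t$ these two inequalities persist, and $p,p',q,q'$ are bounded below on $[p_1,p_2]$ by a positive number independent of $t$. Thus Eq. 6 holds there for small $t$, and the intermediate value theorem supplies $p$. □

We next exhibit samples that satisfy the condition. The density required in part 1 does not depend on the dimension or on the target.

**Theorem 3** *Strict emphasis is 2-universal on $\mathbb{R}^d$:*

1. *for every sample that comes within $\rho/200$ of each point of some ball of radius $\rho$;*
2. *for some sample of at most $11N$ points.*

*It is not 2-universal on $\mathbb{R}^d$ for any sample of at most $N$ points.*

**proof:** Strict emphasis is tied, so the last statement follows from part 1 of theorem 1. For the other two we verify condition 1. Let $Q$ be nonconstant. Write $A_F$ for the symmetric matrix of the quadratic part of $F\in\mathcal P$, and $\|A_F\|$ for its operator norm.

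*Part 1.* After translating and rescaling, the ball is the unit ball. Put $\epsilon=1/200$. Let $g>0$ be the maximum of $\|\nabla Q\|$ over $\|x\|\le1/2$. Suppose it is attained at $x_0$, and write $\nabla Q(x_0)=ge$. Since $\nabla Q(x/2)-\nabla Q(-x/2)=2A_Qx$, we have $\|A_Q\|\le g$.

Choose sample points $a$ and $b$ within $\epsilon$ of $x_0-e/10$ and $x_0+e/10$ respectively, and put $v=b-a$. Then $\nabla Q(a)$ and $\nabla Q(b)$ are within $0.21g$ of $ge$, and $v$ is within $0.01$ of $e/5$. Each of these gradients makes an angle of at most $\arcsin0.21+\arcsin0.05$ with $v$, and the cosine of this angle exceeds $0.9$. So the pair is ascending, $\|v\|\ge0.19$, and

$$\|\nabla\phi_a\|,\ \|\nabla\phi_b\|\le\Lambda:=\frac1{0.9\|v\|}<6.$$

Let $F=\phi_a\xi^\top y+\phi_b\eta^\top y+\zeta\phi_a\phi_b$ be nonnegative on $S$. Put $f_a=\xi^\top y+\zeta\phi_b$ and $f_b=\eta^\top y+\zeta\phi_a$. Then

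$$F=\phi_af_a+\phi_bf_b-\zeta\phi_a\phi_b,\quad\nabla F(a)=\nabla f_a,\quad\nabla F(b)=\nabla f_b,\quad\zeta=\nabla f_a\cdot v.$$

Let $\theta=\max(\|\nabla f_a\|,\|\nabla f_b\|)$. The quadratic part of a product of two affine functions has norm at most the product of the norms of their gradients. Hence

$$\|A_F\|\le(2\Lambda+\|v\|\Lambda^2)\theta\le19\theta. \tag{7}$$

Now $F(a)=0$. If $\nabla F(a)\ne0$, take a sample point $s$ within $\epsilon$ of $a-2\epsilon\nabla F(a)/\|\nabla F(a)\|$, a point of the unit ball. Then

$$0\le F(s)\le-\epsilon\|\nabla F(a)\|+9\epsilon^2\|A_F\|.$$

The same argument applies at $b$. With Eq. 7 this gives $\theta\le9\epsilon\|A_F\|\le\frac{171}{200}\theta$, so $\theta=0$. Thus $F(a)$, $\nabla F(a)$ and $A_F$ all vanish, and $F=0$.

*Part 2.* Let $U$ consist of the vectors $e_i$ and $e_i+e_j$ with $i<j$. For an $\epsilon>0$ to be chosen, let $S$ consist of the points

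$$tv\ \ (v\in U,\ t=0,1,\dots,5),\qquad\pm\epsilon e_l,\qquad e_i\pm\epsilon e_l,\qquad e_i+e_j\pm\epsilon e_j\ \ (i<j).$$

Their number is at most $1+\frac52d(d+1)+2d(d+1)+d(d-1)\le11N$.

The polynomial $Q$ is nonconstant on some line $\mathbb{R}v$ with $v\in U$. The derivative of $Q(tv)$ has at most one zero, so it has none on one of the intervals $[0,2]$ and $[3,5]$. The ends of the corresponding segment, suitably ordered, form an ascending pair.

The same pair is ascending for all polynomials near $Q$, and $\phi_a,\phi_b$ are unchanged when $Q$ is multiplied by a positive number. By compactness of the unit sphere of $E(\mathbb{R}^d)$, such a pair can always be chosen with $\|\nabla\phi_a\|,\|\nabla\phi_b\|\le\Lambda$, where $\Lambda$ depends only on $d$. Fix $\epsilon<1/(38\Lambda)$.

Let $F\in\mathcal F$ be nonnegative on $S$. On the line, $F$ is a multiple of $\phi_a\phi_b$. This product is positive at the midpoint of $a$ and $b$, which is a sample point, and negative at the sample points of the line outside the segment. So its coefficient is zero. Whether $v=e_i$ or $v=e_i+e_j$, we may take $y_l=x_l-v_lx_i$ for $l\ne i$, and then

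$$F=\sum_{l\ne i}y_lh_l,\qquad h_l=h_l(a)\phi_a+h_l(b)\phi_b.$$

Put $\theta_l=|\partial h_l/\partial x_l|$. Call $x$ a *probe* for $l$ if both points $x\pm\epsilon e_l$ lie in $S$, if $y_l(x)=0$, and if for each other index $m$ either $y_m(x)=0$ or $h_m=0$. At a probe,

$$0\le F(x\pm\epsilon e_l)=\pm\epsilon h_l(x)+\epsilon^2\,\partial h_l/\partial x_l,$$

so $|h_l(x)|\le\epsilon\theta_l$. We claim that $h_l=0$ as soon as

$$|h_l(0)|\le\epsilon\theta_l,\qquad|h_l(v)|\le3\epsilon\theta_l. \tag{8}$$

Indeed, Eq. 8 gives $|h_l(tv)|\le19\epsilon\theta_l$ for $0\le t\le5$. Hence $\theta_l\le\Lambda(|h_l(a)|+|h_l(b)|)\le38\Lambda\epsilon\theta_l$. This forces $\theta_l=0$, and then $h_l(a)=h_l(b)=0$.

If $v=e_i$, the points $0$ and $v$ are probes for every $l\neq i$. If $v=e_i+e_j$, they are probes for $l=j$, so $h_j=0$. Then $0$, $e_i$ and $e_j$ are probes for every remaining $l$, and $h_l(v)=h_l(e_i)+h_l(e_j)-h_l(0)$ gives Eq. 8. In both cases $F=0$. □

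The argument given for [8, Theorem 3] would rule out theorem 3. It moves the origin to the mean of a generated component, and afterwards chooses the target in the new coordinates. That mean depends on the target, so the step is circular. The next section proves the intended conclusion for $k\ge3$.

## 5 The Limits of Strict Emphasis

The obstructions in this section come from one bound. It rests on the classical fact that a weighted least squares solution is a convex combination of solutions of square subsystems [1], whose short proof we include.

**Proposition 4** *Let $w$ have mass $1$, and let $s_j$ be a point of largest weight. Then $\|\nabla K_w(s_j)\|$ is bounded by a constant depending only on $S$.*

**proof:** Let $V$ have rows $\hat s_l^\top$, so that $M=V^\top\operatorname{diag}(w)V$. Let $V^{(m)}$ be $V$ with column $m$ replaced by the indicator vector of $j$. By Cramer's rule and the Cauchy–Binet formula, entry $m$ of $h=w_jM^{-1}\hat s_j$ is

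$$h_m=\frac{\sum_Jw_J\det V_J\,\det V_J^{(m)}}{\sum_Jw_J(\det V_J)^2}.$$

Here $J$ runs over sets of $d+1$ rows, and $w_J=\prod_{l\in J}w_l$. This is a convex combination of the finitely many ratios $\det V_J^{(m)}/\det V_J$ with $\det V_J\ne0$. Finally, $\nabla K_w(s_j)$ consists of the last $d$ entries of $2h/w_j$, and $w_j\ge1/n$. □

**Theorem 4** *Let $S$ be any sample.*

1. *Strict emphasis is not 3-universal on $\mathbb{R}^d$.*
2. *It is universal on $S$ if and only if $\{\nabla Z(a):Z\in W(S)\}=\mathbb{R}^d$ for some $a\in S$. For almost every sample of size $n$, this holds if and only if $n\le d(d+1)/2+1$.*
3. *If $d\ge2$ and $\dim W(S)\le1$, it is not 5-universal on $S$.*

**proof:** Suppose that strict emphasis is $k$-universal on $X$. We first show that for some $a_1,\dots,a_k\in S$ the linear map

$$(T,Z_2,\dots,Z_k)\mapsto\big(\nabla(T+Z_i)(a_i)\big)_{1\le i\le k},\qquad Z_1=0, \tag{9}$$

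takes $\mathcal P\times W(X)^{k-1}$ onto $(\mathbb{R}^d)^k$.

Fix $Q_1,\dots,Q_k$. For each positive integer $\nu$, proposition 1 gives strict rows with $K_{w^i}\equiv\nu Q_i+T+Z_i$ and $Z_i\in W(X)$. We absorb $Z_1$ into $T$. Along a subsequence of $\nu$, each row $w^i$ has a fixed point $a_i$ of largest weight. Take gradients at these points and divide by $\nu$. By proposition 4, the vector $(\nabla Q_i(a_i))_i$ lies in the closure of the range of Eq. 9, and so in the range itself.

For each choice of $(a_i)$, the tuples $(Q_i)$ with this property form a subspace of $\mathcal P^k$. These finitely many subspaces cover $\mathcal P^k$, so one of them is all of $\mathcal P^k$. Since $(\nabla Q_i(a_i))_i$ takes every value, the corresponding map is onto.

*Part 1.* Here $W(X)=0$. Symmetry of the Hessian of $T$ gives

$$\nabla T(a_1)\cdot(a_2-a_3)+\nabla T(a_2)\cdot(a_3-a_1)+\nabla T(a_3)\cdot(a_1-a_2)=0.$$

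This is a nontrivial relation on the range of Eq. 9 unless the three points coincide, in which case the three gradients are equal. So the map is never onto.

*Part 2.* For necessity take $X=S$ and $k=n+1$. Two of the points coincide, say $a_i=a_j=a$. Surjectivity of Eq. 9 then makes $\nabla(Z_i-Z_j)(a)$ arbitrary.

For sufficiency let $a=s_n=0$. Given a linear function $\ell$, choose $Z\in W(S)$ with $\nabla Z(0)=\nabla\ell$. Then $\ell-Z$ is a homogeneous quadratic that agrees with $\ell$ on $S$. So homogeneous quadratics represent all of $E(S)$.

Let $u^0\in\mathbb{R}^{n-1}$ be positive. For $u$ near $u^0$ and small $t>0$, the row $w=(tu,\,1-t|u|)$ is strict. With $B=B(u)$ and $C=C(u)$ as in Eq. 4,

$$tK_w\equiv(x-tB)^\top(C-tBB^\top)^{-1}(x-tB).$$

Let $\Psi(u,t)\in E(S)$ be the class of the right side. It is smooth near $(u^0,0)$, and $\Psi(u,0)$ is the class of $x^\top C(u)^{-1}x$. By proposition 2 with $v_j=s_j$, its derivative in $u$ at $(u^0,0)$ is onto $E(S)$. The implicit function theorem now solves

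$$\Psi(u^i,t)=\Psi(u^0,0)+tQ_i\qquad(1\le i\le k)$$

for small $t>0$. Dividing by $t$ gives the relation required by proposition 1.

If $n\le d(d+1)/2+1$, then for almost every sample the $n-1$ matrices $(s_j-s_n)(s_j-s_n)^\top$ are linearly independent. Each linear function of $x-s_n$ then agrees on $S$ with a quadratic form in $x-s_n$. Their difference lies in $W(S)$ and has an arbitrary prescribed gradient at $s_n$. If $n$ is larger, almost every sample has $\dim W(S)=\max(N+1-n,0)<d$, and the criterion fails.

*Part 3.* Put $e=\min(d,4)$, and choose an $e$-dimensional affine subspace containing $a_1,\dots,a_5$. Project the five gradients in Eq. 9 onto its direction space. The resulting $5e$ numbers depend only on $Z_2,\dots,Z_5$ and on the restriction of $T$ to the subspace, modulo constants. Surjectivity would require $5e\le4+e(e+3)/2$, which is false for $e=2,3,4$. □

Almost every sample of size $N$ has $\dim W(S)=1$, as does every sample of that size admitted by [8, Theorem 2]. Part 3 therefore refutes, in every dimension $d\ge2$, the conjecture that strict emphasis matches all class functions at the sample points when $n=N$.

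Our last result shows that the density hypothesis of theorem 3 cannot be replaced by general position.

**Proposition 5** *There are absolute constants $c_1,c_2>0$ with the following property. Let $S$ consist of $n>d$ independent standard normal points. As $d\to\infty$, the probability that strict emphasis is 2-universal on $\mathbb{R}^d$ tends to $0$ if $n\le e^{c_1d}$, and to $1$ if $n\ge e^{c_2d}$.*

**proof:** The ball of radius $\sqrt d$ about the origin is covered by $e^{O(d)}$ balls of radius $\sqrt d/400$ centered in it, each of probability at least $e^{-O(d)}$. For large $c_2$, with probability tending to $1$ each of them contains a sample point, and theorem 3 applies.

For small $c_1$ and $n\le e^{c_1d}$, a Chernoff bound and a union bound show that with probability tending to $1$,

$$|s_i\cdot s_j-d\,\delta_{ij}|\le d/10\quad\text{for all }i,j.$$

Assume this, and let $\ell$ be a linear function that is injective on $S$. Suppose that for every positive integer $\nu$ there are strict rows with $K_w-K_{w'}\equiv\nu\ell$. By Eq. 2 they have the same covariance $\Sigma$, and their means satisfy $\nu\Sigma\nabla\ell=2(\mu'-\mu)$. So the variance of $\ell$ under each row tends to zero. Along a subsequence, $w$ and $w'$ converge to point masses at some $a$ and $b$. By proposition 4, $a\ne b$.

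The function $\tau(x)=(b-a)\cdot x$ is at most $-0.8d$ at $a$, at least $0.8d$ at $b$, and at most $0.2d$ in absolute value on the rest of $S$. Choose $\lambda,\lambda'$ so that $f(x)=1-(\lambda a+\lambda'b)\cdot x$ vanishes at $a$ and $b$. This system is diagonally dominant and gives $|\lambda|,|\lambda'|\le1/(0.8d)$. Hence $f\ge3/4$ on the rest of $S$.

Both rows give weight to a third point, since $\Sigma$ is nonsingular and $d\ge2$. The covariance of $\tau$ and $f$ under $w$ is $\sum_jw_j(\tau(s_j)-\tau(\mu))f(s_j)$, which is therefore eventually positive. Under $w'$ it is eventually negative. This contradicts the equality of the two covariance matrices. □

## 6 Concluding Remarks

Any criterion that depends only on the class probabilities of the training points can be optimized over emphasis tables without loss. This holds for every sample, with EM's formulas and one shared scale factor. For matching on all of $\mathbb{R}^d$, that factor is unavoidable with three or more classes and can be dropped on suitable samples with two.

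Some counts for a fixed number of classes remain undetermined. For free emphasis on $\mathbb{R}^d$, the least sample size is exactly $N$ when $k>N$. For smaller $k$ we have only placed it between $(1-1/k)N$ and $N$, with the better upper bound $N-d+1$ when $k=2$. For strict emphasis with two classes it lies between $N+1$ and $11N$. Finally, our refutation of the conjecture of [8] uses five classes, and does not decide its restriction to four or fewer.
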